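# A Short Proof of the Selection Bound for Wildly Unsupervised Domain Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract**—In *wildly unsupervised domain adaptation* (WUDA), source labels are noisy and target labels are missing. The main theorem of Liu et al. [1, Theorem 3] says that noise effects vanish from the target-risk bound when nearly all selected examples are correctly labeled. This paper derives both of its conclusions from three one-line estimates and one triangle inequality, using no result of [1]. The statement needs care, because its assumptions are printed as one-sided inequalities but used as two-sided ones. If the hypothesis class and the loss are both unrestricted, the one-sided statement is false. The proof given here covers the two-sided assumptions for every class and every loss. With one short lemma, it also covers the assumptions exactly as printed, for the class of all decision functions and any permutation-invariant loss, including cross-entropy.

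**Index Terms**—domain adaptation, label noise, sample selection

## 1 Introduction

*Unsupervised domain adaptation* (UDA) uses a labeled source sample to classify an unlabeled target domain. Liu et al. [1] named the variant with noisy source labels *wildly UDA* (WUDA). Their method, Butterfly, selects examples from both the noisy source data and the pseudo-labeled target data. It rests on the result they call their main theorem [1, Theorem 3], referred to here as the *selection bound*.

The original proof first decomposes the target risk without selection. It then proves two lemmas on selected risks, derives three further estimates, and repeats the decomposition with selected risks. However, the bound only requires comparing neighbors in a list of six numbers. Two of the five differences appear in the bound itself. The other three are small because a selected risk is a weighted average.

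There is also a gap in the original argument: it substitutes upper bounds inside absolute values. The meaning of the assumptions therefore matters, and this paper establishes the following.

- **Assumptions as printed.** The theorem holds when the hypothesis class consists of all decision functions, which is the literal definition in [1, Section 3.1], and the loss treats all labels alike (Theorem 1(a)).
- **Assumptions as used in the original proof.** The theorem holds for every class and every loss (Theorem 1(b)).
- **Assumptions as printed, with an unrestricted class or loss.** The theorem is false, even under perfect selection (Proposition 1). For bounded losses, Proposition 2 gives a replacement.

In the first two cases, both conclusions are proved unchanged, uniformly over the class, and without assuming a bounded loss.

## 2 Literature Review

Bounding a target risk by a source risk and discrepancy terms through the triangle inequality follows Ben-David et al. [2]. Saito et al. [3] and Pan et al. [4] incorporated pseudo labels, at the cost of the fraction of false ones. Han et al. [5] gave a bound of the same type for a noisy source. The closest work is [1], to which the selection model and both inequalities of Theorem 1 are due. I know of no other proof of that theorem.

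Lemma 1 below combines two familiar ideas. The first is that closure of a binary class under flipping predictions removes an absolute value from a divergence [2]. The second is to sum a loss over all labels, as in the study of noise-robust losses [6], [7]. That sum need not be constant here. Only permutation invariance, in the sense of [8, Definition 3.2], is required.

## 3 Preliminary

### 3.1 Notations

The setting is that of [1]. All functions are measurable.

- $\mathcal X\subset\mathbb R^d$ is the input space, and $\mathcal Y=\{1,\dots,K\}$.
- $\mathcal H$ is a class of decision functions $h:\mathcal X\to\mathbb R^K$, and $\ell:\mathbb R^K\times\mathcal Y\to[0,\infty)$ is a loss.
- $p_s$ and $q_s$ are the laws of correctly and incorrectly labeled source examples.
- $p_{x_t}$ is the law of target inputs. The true and pseudo labeling functions are $f_t$ and $\tilde f_t$.
- $A=\{x:\tilde f_t(x)\ne f_t(x)\}$ has target probability $\pi$, and $B$ is its complement. Conditioning $p_{x_t}$ on $A$ and on $B$ gives $q_{x_t}$ and $p'_{x_t}$, respectively.
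- $U_s,U_t\in\{0,1\}$ indicate selection. The probabilities that a selected source or target example is mislabeled are $\alpha=\rho^s_{01}$ and $\beta=\rho^t_{01}$.

The laws and labeling functions do not depend on $h$. For a given $h$, write $r=R_t(h,f_t)=\mathbb E_{p_{x_t}}\ell(h(x),f_t(x))$. The table defines nine more numbers, each the expectation of the loss in its row over the examples in its column.

| Domain and loss | Correct examples | Incorrect examples | Selected examples |
|---|---|---|---|
| source, $\ell(h(x),y)$ | $a=R_s(h)$, under $p_s$ | $a'$, under $q_s$ | $\tilde a=\tilde R^{\rm po}_s(h,u_s)$ |
| source, $\ell(h(x),\tilde f_t(x))$ | $b=R_s(h,\tilde f_t)$, under $p_s$ | $b'$, under $q_s$ | $\tilde b=\tilde R^{\rm po}_s(h,\tilde f_t,u_s)$ |
| target, $\ell(h(x),\tilde f_t(x))$ | $c$, under $p'_{x_t}$ | $c'$, under $q_{x_t}$ | $\tilde c=\tilde R^{\rm po}_t(h,\tilde f_t,u_t)$ |

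Since $\tilde f_t=f_t$ on $B$, either function may be used in $c$. If $\pi=0$, then $\beta=0$ and everything involving $c'$ is omitted.

### 3.2 The selection model

In the model of [1, Eqs. (9) and (10)], selected source examples have law $(1-\alpha)p_s+\alpha q_s$, and selected target inputs have law $(1-\beta)p'_{x_t}+\beta q_{x_t}$. Taking expectations gives

$$
\tilde a=(1-\alpha)a+\alpha a',\qquad
\tilde b=(1-\alpha)b+\alpha b',\qquad
\tilde c=(1-\beta)c+\beta c'. \tag{1}
$$

**Remark 1.** These mixture laws are modeling hypotheses, on which [1] also relies. They hold when selection is independent of the example given its correctness. They cannot be dropped: keeping only correct examples of below-average loss gives $\alpha=0$ but $\tilde a<a$.

### 3.3 The assumptions

Remarks 2 and 3 and Lemma 2 of [1] assume constants $0<M_s,M_t<\infty$ such that, for all $h\in\mathcal H$,

$$
a'\le a+M_s,\qquad b'\le b+M_t,\qquad c'\le r+M_t,\qquad c\le r+\alpha M_t. \tag{A}
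$$

Their two-sided form is

$$
|a'-a|\le M_s,\qquad |b'-b|\le M_t,\qquad |c'-r|\le M_t,\qquad |c-r|\le\alpha M_t. \tag{B}
$$

The inequalities in (A) are read in $[0,\infty]$. Statements containing differences of risks concern those $h$ with $a,b,r<\infty$, as is implicit in [1]. For such $h$, (A) makes all ten numbers finite. Remark 3 of [1] also asks that $a+r$ be small for some $h$, but this will not be needed.

## 4 Analysis of the Assumptions

This section explains the form of the hypotheses in Theorem 1. The proof of that theorem does not depend on it.

The selection bound asserts that for each $\epsilon\in(0,1)$ there are $\delta_s,\delta_t>0$ with the following property. If $\alpha<\delta_s$ and $\beta<\delta_t$, then every $h\in\mathcal H$ satisfies

$$
|\tilde b-b|+|\tilde a-a|<2\epsilon, \tag{2}
$$

$$
r\le \tilde a+|\tilde c-\tilde b|+|b-a|+4\epsilon. \tag{3}
$$

These are Eqs. (14) and (15) of [1].

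### 4.1 One-sided assumptions alone are not enough

**Proposition 1.** *Assumption (A) can hold, with $\alpha=\beta=0$ and with $a+r=0$ for some member of $\mathcal H$, while (3) fails for every $\epsilon<1/8$. This happens (i) for the 0–1 loss and a restricted class, and (ii) for the class of all decision functions and a loss that treats labels unequally.*

*Proof.* Let $K=2$ and let target inputs be uniform on $[0,1]$. Set $\tilde f_t\equiv1$, and let $f_t$ equal $1$ on $B=[0,\frac12]$ and $2$ elsewhere. Source inputs are uniform on $B$, with correct label $1$ and incorrect label $2$. Select exactly the correct examples in both domains. Let $h_0\equiv(1,0)$, and let $h^*(x)$ be the one-hot vector of $f_t(x)$.

For (i), take $\mathcal H=\{h_0,h^*\}$. For (ii), take $\ell(t,1)=0$ and $\ell(t,2)=\mathbf 1[t_2\le t_1]$.

In both cases $0\le\ell\le1$, and $c=0$ for every $h\in\mathcal H$. Thus (A) holds with $M_s=M_t=1$. The function $h^*$ has $a=r=0$. The function $h_0$ has $a=b=\tilde a=\tilde b=\tilde c=0$ and $r=\frac12$, so (3) becomes $\frac12\le4\epsilon$. ∎

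### 4.2 The original proof uses two-sided assumptions

Eq. (16) of [1] claims $|\tilde a-a|\le\alpha M_s$. By (1), for $\alpha>0$ this is equivalent to the first inequality of (B). Eq. (17) is likewise equivalent to the second, once its factor $\rho^t_{01}$ is corrected to $\rho^s_{01}$. Eq. (18) claims

$$
|\tilde c-r|\le\beta M_t+(1-\beta)\alpha M_t,
$$

which is the third inequality of (B) at $\beta=1$ and the fourth at $\beta=0$. Hence (B) is what those estimates require in order to hold at all selection rates.

## 5 How to Prove the Selection Bound

A permutation $\sigma$ of the labels acts on score vectors by $(\sigma t)_{\sigma(k)}=t_k$. Call $(\mathcal H,\ell)$ *label-neutral* if:

- $\ell(\sigma t,\sigma y)=\ell(t,y)$ for all $\sigma,t,y$; and
- $\mathcal H$ consists of all functions $\mathcal X\to T$, where $T\subset\mathbb R^K$ is a nonempty Borel set preserved by permutations.

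Taking $T=\mathbb R^K$ gives all decision functions, and taking a cube $[-C_h,C_h]^K$ gives all those with a prescribed sup-norm bound. Admissible losses include cross-entropy, which [1] uses, and the 0–1 loss with ties counted as errors.

The following lemma is needed only to pass from one-sided to two-sided assumptions. For a law $P$ on $\mathcal X\times\mathcal Y$, write $P(h)=\mathbb E_P\,\ell(h(x),y)$.

**Lemma 1.** *Let $(\mathcal H,\ell)$ be label-neutral, let $P,Q$ be laws on $\mathcal X\times\mathcal Y$, and let $N\ge0$. If $Q(h)\le P(h)+N$ for all $h\in\mathcal H$, then $P(h)\le Q(h)+(2K-1)N$ for all $h\in\mathcal H$.*

*Proof.* Let $\sigma$ be the cyclic shift of the labels, and put $s(t)=\sum_y\ell(t,y)$. Invariance gives $\sum_{j=0}^{K-1}\ell(\sigma^jt,y)=s(t)$ for every $y$. Write $D=Q-P$, and let $\mu$ be its marginal on $\mathcal X$. Whenever $s\circ h$ is bounded,

$$
\sum_{j=0}^{K-1}D(\sigma^jh)=\int s\circ h\,d\mu, \tag{4}
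$$

and each summand is at most $N$.

The positive and negative parts $\mu_+,\mu_-$ have the same mass $m$ and are carried by complementary sets. Applying (4) to the function equal to $t$ on the first set and $t'$ on the second gives

$$
m\,\bigl(s(t)-s(t')\bigr)\le KN\qquad(t,t'\in T).
$$

Put $t=h(x)$ and $t'=h(x')$, and average over $x\sim\mu_-/m$ and $x'\sim\mu_+/m$. This yields $\int s\circ h\,d\mu\ge-KN$, which also holds when $m=0$. By (4), $D(h)\ge-KN-(K-1)N$.

For general $h$, replace its value on $\{s\circ h>n\}$ by a fixed $t_0\in T$. This set contributes at most $s(t_0)$ times its probability to either risk, and that probability tends to zero. Monotone convergence on its complement finishes the proof. ∎

**Theorem 1 (Selection bound).** *In the model of Section 3.2, suppose that either*

*(a) assumption (A) holds and $(\mathcal H,\ell)$ is label-neutral, in which case set $\kappa=2K-1$; or*

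*(b) assumption (B) holds, with any $\mathcal H$ and $\ell$, in which case set $\kappa=1$.*

*Let $\epsilon>0$, $M=\max\{M_s,M_t\}$ and $\delta_s=\delta_t=\epsilon/(\kappa M)$. If $\alpha<\delta_s$ and $\beta<\delta_t$, then (2) and (3) hold for every $h\in\mathcal H$.*

*Proof.* In either case, (B) holds with its right sides multiplied by $\kappa$. In case (a) this follows from Lemma 1, because each inequality of (A) compares the risks of $h$ under two fixed laws on $\mathcal X\times\mathcal Y$. Therefore (1) gives

$$
\begin{aligned}
|\tilde a-a|&=\alpha|a'-a|\le\kappa M\alpha<\epsilon,\\
|\tilde b-b|&=\alpha|b'-b|\le\kappa M\alpha<\epsilon,\\
|\tilde c-r|&\le(1-\beta)|c-r|+\beta|c'-r|\le\kappa M(\alpha+\beta)<2\epsilon.
\end{aligned}
$$

The first two lines prove (2). The triangle inequality along the list $r,\tilde c,\tilde b,b,a,\tilde a$ gives

$$
r\le\underbrace{|r-\tilde c|}_{<2\epsilon}+|\tilde c-\tilde b|+\underbrace{|\tilde b-b|}_{<\epsilon}+|b-a|+\underbrace{|a-\tilde a|}_{<\epsilon}+\tilde a, \tag{5}
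$$

which proves (3). ∎

**Remark 2.** The third estimate alone gives $r<\tilde c+2\epsilon$, with no source term. This reflects the strength of the last inequality in (A) or (B). For example, take the 0–1 loss and all decision functions, with $K\ge2$. The largest value of $c-r$ is $\pi$, attained by being right on $A$ and wrong on $B$. The last inequality of (A) then says exactly that $\pi\le\alpha M_t$.

For bounded losses, the same triangle inequality gives a bound that requires neither (A) nor (B). As in [3] and [4], it pays for the false pseudo labels. The proof is in the Appendix.

**Proposition 2.** *In the model of Section 3.2, let $h$ satisfy $\ell(h(x),y)\le C$ for all $x,y$. Then $|\tilde b-b|+|\tilde a-a|\le2C\alpha$, and*

$$
r\le\tilde a+|\tilde c-\tilde b|+|b-a|+2C\alpha+C\max\{\pi,\beta\}.
$$

The function $h_0$ of Proposition 1 attains equality, with $C=1$ and $\pi=\frac12$. So the dependence on $\pi$ cannot be removed under (A) alone.

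## 6 Comparison to Related Works

**Relations to the original proof.** Both proofs rest on linearity of expectation and the triangle inequality. The saving comes from removing the intermediate results of [1]. Its Lemmas 1 and 2 bound the selection errors by maxima of risks. Those maxima depend on $h$, so the errors must be estimated again in the proof of the theorem. Subtracting directly in (1) gives uniform estimates at once. Its Theorem 2 introduces two source risks against $f_t$ that later cancel, and its three risks without selection must then be replaced. Inequality (5) needs none of these five quantities.

Case (b) of Theorem 1 thus replaces the whole original argument with (1) and two displays. Lemma 1 has no counterpart in [1]. It supplies the lower bounds that the original argument uses without proof.

**Relations to other adaptation bounds.** The bounds in [2]–[5] are expressed through an ideal joint hypothesis and do not involve the selection error rates $\alpha$ and $\beta$. They do not state (2) or (3), and none of them is used above.

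## 7 Conclusions

The selection bound follows from three weighted averages and one triangle inequality. It holds for every class and loss under the two-sided assumptions that its original proof uses. It holds under the printed one-sided assumptions for the class of all decision functions and any permutation-invariant loss. If either of those two conditions is simply dropped, the one-sided statement is false.

## Appendix: Proof of Proposition 2

All risks of $h$ lie in $[0,C]$, so (1) gives $|\tilde a-a|\le C\alpha$ and $|\tilde b-b|\le C\alpha$. Splitting the target domain into $B$ and $A$ gives $r=(1-\pi)c+\pi e$ for some $e\in[0,C]$. Put $\lambda=\max\{\pi,\beta\}$. The two numbers

$$
r-(1-\lambda)c=(\lambda-\pi)c+\pi e,\qquad
\tilde c-(1-\lambda)c=(\lambda-\beta)c+\beta c'
$$

both lie in $[0,C\lambda]$. Hence $|r-\tilde c|\le C\lambda$. Inserting these three estimates into the triangle inequality in (5) proves the proposition. ∎
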